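# Benign Overfitting in Conditional Quantile Estimation for Gaussian-Type Functional Time Series: A Sharp Criterion for Bounded Log-Concave Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Nadaraya–Watson (NW) conditional quantile estimator, with a fixed bounded kernel and a deterministic bandwidth, can have vanishing in-sample error on noisy responses and still be consistent at a new curve. We consider log-concave kernels $K=e^{-g}$ and mixing functional time series whose marginal laws are, up to a scale factor, comparable to a Gaussian measure with polynomially decaying eigenvalues. For constant scale, the answer is yes if and only if $g(v)^2/(vg'(v))\to\infty$ at the end of the support of $K$. The Gaussian kernel qualifies, the triangle and tricube kernels do not, and the standard bump function is critical. When the ratio has a finite limit, we find the exact trade-off between in-sample error and consistency. For the Gaussian kernel and a uniform time kernel, we find how much the scale may vary over time; for Brownian curves the threshold is a factor of 2. For identically distributed Gaussian curves and smooth models in finitely many coordinates with nonzero leading bias, nearly optimal bandwidths for the Gaussian kernel must overfit. The same mechanism gives a counterexample to a published uniform convergence theorem.

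**2020 Mathematics Subject Classifications:** 62G08, 62M10, 62R10, 60G15

**Key Words and Phrases:** Benign overfitting; Conditional quantile; Functional time series; Nadaraya–Watson estimation; Small ball probability

---

## 1. Introduction

Kernel smoothing is a standard way to predict a scalar response from a curve [1], and Kurisu [2] extended it to locally stationary functional time series. Tinio [3] recently proposed a conditional quantile version with three kernels and one bandwidth.

The simulations in [3] have a striking feature. The errors are standard normal, so the true conditional median has mean absolute error (MAE) $\sqrt{2/\pi}\approx0.80$. Yet the reported in-sample MAE falls from $0.016$ at sample size $500$ to $0.0002$ at sample size $10000$, and this is read as evidence of consistency. The fitted median reproduces the noise. We ask whether this estimator can reproduce the noise *and* be consistent, a combination known as benign overfitting [4].

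For NW estimators in fixed finite dimension, benign overfitting has been obtained with kernels that are infinite at the origin [5–8]. For kernel ridgeless regression it has been obtained by adding a spike that narrows with the sample size [9]. Neither device is present in [3].

The closest earlier work lets the dimension grow like the logarithm of the sample size and compares kernel sums with the random energy model [10, 11]. Biroli and Mézard [12] locate the bandwidth below which a few observations dominate a kernel density estimate. Zavatone-Veth and Pehlevan [13], following Lucibello and Mézard [14], give a non-rigorous analysis of NW smoothing with an exponential kernel and noiseless labels on a sphere. They find a phase with vanishing training error and note that it appears to overlap the phase in which many observations contribute. Their estimator keeps a multiplicative bias. The picture of two separate thresholds belongs to these papers.

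We work with noisy responses, dependent curves and a fixed infinite-dimensional Gaussian reference law with polynomial spectrum. Under the assumptions of Section 3.1 we prove the following.

- For constant scale, Theorem 3.1 characterizes the log-concave kernels that can overfit benignly. To our knowledge it is the first proof of benign overfitting for an NW estimator with a fixed bounded kernel.
- For kernels at or below the threshold, Theorem 3.2 gives the exact trade-off. For the triangle kernel used in [3], the normalized in-sample error has the same limit as the probability that the estimator succeeds at a new curve.
- For the Gaussian kernel, Theorem 3.3 finds the benign range of bandwidths and the variation of scale that destroys it.
- For smooth models in finitely many coordinates of identically distributed Gaussian curves, Theorem 3.4 gives the cost of avoiding overfitting with that kernel. For Brownian curves the leading error is multiplied by at least 4. Interpolation was shown to be necessary in high-dimensional linear regression in [15].

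The threshold in Theorem 3.1 comes from the fluctuations of the measure of a small ball with a random centre. First-order asymptotics and concentration for such balls are due to Dereich [16] and Dereich and Lifshits [17]. We need a central limit theorem, which we prove by the tilting method used for distortion balls in information theory [18].

Section 2 introduces the model, and Section 3 contains the main results. Section 4 applies them to the autoregressive design of [3]. Section 5 treats compactly supported curves and shows that the uniform convergence theorem of [3] needs a further hypothesis. Three lemmas are proved in Appendix A.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$. Positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one. The standard normal distribution function is $\Phi$, and $L=\log T$.

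## 2. Preliminaries

### 2.1. Local stationarity

Let $\mathscr H$ be a separable Hilbert space with closed balls $B(x,r)$. We observe

$$Y_{t,T}=m^\star(t/T,X_{t,T})+\varepsilon_{t,T},\qquad X_{t,T}=\sigma(t/T)Z_{t,T}\in\mathscr H,\qquad t=1,\dots,T. \tag{2.1}$$

The regression function $m^\star$ and the scale $\sigma$ vary in rescaled time, and the law of $Z_{t,T}$ may vary too. We usually drop the index $T$.

Fix $\alpha\in(0,1)$. Let $F_\varepsilon$ be the distribution function of the errors and $q^\varepsilon$ its $\alpha$-quantile. The conditional distribution function and quantile are

$$F^\star(y|u,x)=F_\varepsilon(y-m^\star(u,x)),\qquad q_t(x)=m^\star(t/T,x)+q^\varepsilon .$$

### 2.2. Small ball probability

Let $\mu$ be a centred Gaussian measure on $\mathscr H$. Its covariance has an orthonormal eigenbasis $(e_j)$ and positive eigenvalues

$$\lambda_j\sim c_0\,j^{-1-2/\gamma},\qquad c_0,\gamma>0 .$$

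Put $\ell_z(r)=-\log\mu(B(z,r))$. With $p_j=p_j(\theta)=\theta\lambda_j/(1+\theta\lambda_j)$, define

$$G(\theta)=\frac12\sum_j\{\log(1+\theta\lambda_j)+p_j\},\qquad \ell(r)=\sup_{\theta\ge0}\Big\{G(\theta)-\frac{\theta r^2}2\Big\},\qquad D(r)=-r\ell'(r).$$

We show in Appendix A.2 that, for some $c_\mu>0$,

$$\ell(r)\sim c_\mu r^{-\gamma},\qquad D(r)\sim\gamma c_\mu r^{-\gamma}\qquad(r\to0). \tag{2.2}$$

The function $D(r)$ acts as the dimension of $\mu$ at scale $r$. For Brownian motion in $L^2[0,1]$, $\gamma=2$ and $c_\mu=9/32$.

### 2.3. Mixing condition

Let $\beta(k)$ be the $\beta$-mixing coefficient of $\{X_{t,T}\}$, taken uniformly in $T$. Let $\varrho(k)$ be the supremum over $t,T$ of the maximal correlation between $X_{t,T}$ and $X_{t+k,T}$. If the errors are i.i.d. and independent of the curves, then for square-integrable functions $\chi_a$,

$$\operatorname{Var}\sum_a\chi_a(X_a,\varepsilon_a)\le\Big(1+2\sum_{k\ge1}\varrho(k)\Big)\sum_a\operatorname{Var}\chi_a(X_a,\varepsilon_a). \tag{2.3}$$

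For jointly Gaussian curves $\varrho(k)\le2\pi\beta(k)$ [19], so the mixing condition of [3] makes the constant finite.

## 3. Benign overfitting of the Nadaraya–Watson estimator

Let $K_1$ be a time kernel, $K$ a kernel for the curves, $H$ a distribution function and $h$ a bandwidth. Put $n=Th$.

**Definition 3.1** ([3]). *The NW estimators are*

$$\hat F_t(y|x)=\frac{\sum_aK_1\big(\frac{t-a}{n}\big)K\big(\frac{\|x-X_a\|}h\big)H\big(\frac{y-Y_a}h\big)}{\sum_aK_1\big(\frac{t-a}n\big)K\big(\frac{\|x-X_a\|}h\big)},\qquad \hat q_t(x)=\inf\{y:\hat F_t(y|x)\ge\alpha\}.$$

From now on $t=\lceil UT\rceil$, where $U$ is uniform on $(0,1)$ and independent of the data. Given $U$, let $X^\circ=\sigma(t/T)Z^\circ$ be a copy of $X_t$ independent of the data. Define

$$\mathrm{Tr}_T=\frac{\mathbb E|Y_t-\hat q_t(X_t)|}{\mathbb E|\varepsilon_1-q^\varepsilon|},\qquad \Delta_T=\hat q_t(X^\circ)-q_t(X^\circ),$$

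with $\Delta_T=\infty$ if the denominator of $\hat F_t(\cdot|X^\circ)$ vanishes. Thus $\mathrm{Tr}_T$ is the expected in-sample MAE divided by the MAE of the true quantile.

**Definition 3.2.** *A bandwidth sequence is **benign** if $\mathrm{Tr}_T\to0$ and $\Delta_T\to0$ in probability.*

### 3.1. Assumptions

The following hold throughout Section 3.

**Assumption 3.1** (Covariates). *The function $\sigma:[0,1]\to(0,\infty)$ is continuous. Each $Z_{t,T}$ has a density $f_{t,T}$ with respect to $\mu$. These densities form a relatively compact subset of $L^1(\mu)$, and $|\log f_{t,T}|$ is bounded on bounded sets, uniformly in $t,T$.*

**Assumption 3.2** (Kernel functions).

1. *$K=e^{-g}$ on $[0,v_K)$ and $K=0$ on $[v_K,\infty)$, where $v_K\in\{1,\infty\}$. The function $g$ is convex, strictly increasing and $C^1$, with $g(0)=0$ and $g(v_K-)=\infty$.*
2. *$K_1\ge0$ is bounded, vanishes outside $[-1,1]$, and has $K_1(0)=1$. It is bounded away from zero on $[-\frac12,\frac12]$, and on all of $[-1,1]$ if $\sigma$ is not constant.*
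3. *$H$ is continuous and has a finite first moment.*

**Assumption 3.3** (Conditional distribution). *The function $m^\star$ is bounded and Lipschitz. The errors are i.i.d., integrable and independent of the curves. They have a fixed density $f_\varepsilon$ that is bounded, continuous and positive.*

**Assumption 3.4** (Bandwidth). *The bandwidth is deterministic, $h\to0$ and $n\to\infty$.*

**Assumption 3.5** (Mixing condition). *We have $\beta(k)\to0$, $\sum_k\varrho(k)<\infty$, and $\sup_{T,\,a\ne a'}\mathbb P(\|X_a-X_{a'}\|\le\delta)\to0$ as $\delta\to0$.*

For $0<v<v_K$ put

$$\psi(v)=vg'(v),\qquad \kappa(v)=\frac{g(v)}{\sqrt{\psi(v)}},$$

and set $g=\psi=\infty$ on $[v_K,\infty)$. By convexity, $\psi$ is increasing, $\psi\ge g$, and $\psi(v)\gtrsim v$ for $v\ge\frac12$.

### 3.2. The criterion

**Theorem 3.1.** *Let $\sigma\equiv1$. A benign bandwidth sequence exists if and only if $\kappa(v)\to\infty$ as $v\uparrow v_K$. In that case there is a benign sequence for which*

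$$\Delta_T=\mathcal O_{\mathbb P}\big((\log T)^{-1/\gamma}\big).$$

This rate is the order of the distance from a new curve to the nearest observed one. It is also the best order that the bound $h+\sqrt{\log T/(Th\phi(h))}$ of [3] can have when $\log(1/\phi(h))\asymp h^{-\gamma}$.

| Kernel $K(v)$ | $\lim\kappa(v)$ | Benign bandwidth |
|---|---|---|
| triangle, Epanechnikov, tricube | $0$ | no |
| $\exp\{1-(1-v^2)^{-a}\}$, $0<a<1$ | $0$ | no |
| bump function $\exp\{1-(1-v^2)^{-1}\}$ | $1/\sqrt2$ | no |
| $\exp\{1-(1-v^2)^{-a}\}$, $a>1$ | $\infty$ | yes |
| $e^{-v}$, $e^{-v^2}$ | $\infty$ | yes |

The proof uses three lemmas. The first reduces both errors to the weights at the new curve. Put

$$\omega_a=K_1\Big(\frac{t-a}n\Big)K\Big(\frac{\|X^\circ-X_a\|}h\Big),\qquad W=\sum_a\omega_a,\qquad w_a=\frac{\omega_a}W,$$

$$w^*=\max_aw_a,\qquad b=\sum_aw_a\min(1,\|X^\circ-X_a\|).$$

If $W=0$, set $w^*=1$ and $b=0$.

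**Lemma 3.1.** *Let $M_T\to\infty$ and $\delta_T\to0$.*

*(a) $\mathrm{Tr}_T\ge\mathbb P(W\ge M_T)-o(1)$. If $\mathbb P(1/M_T<W<M_T)\to0$, then $\mathrm{Tr}_T=\mathbb P(W\ge M_T)+o(1)$.*

*(b) $b=o_{\mathbb P}(1)$, and $\Delta_T=\mathcal O_{\mathbb P}(h+b+\sqrt{w^*})$ on the event $\{w^*\le\delta_T\}$.*

*(c) On $\{|\Delta_T|\le\delta_T\}$ we have $\sum_aw_a\mathbb 1_{\varepsilon_a\le q^\varepsilon}=\alpha+o_{\mathbb P}(1)$. Moreover, $\Delta_T=o_{\mathbb P}(1)$ if and only if $w^*=o_{\mathbb P}(1)$.*

In sample, an observation gives itself weight $1$. Benign overfitting therefore occurs when the other weights have a sum much smaller than $1$ but much larger than its largest term.

**Lemma 3.2.** *(a) Each $\ell_z$ is convex. For $\mu$-almost every $z$, as $(r,s)\to(0,1)$,*

$$\ell_{sz}(r)\sim c_\mu r^{-\gamma},\qquad -r\ell_{sz}'(r)\sim\gamma c_\mu r^{-\gamma},$$

*where the derivative is taken from the right.*

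*(b) If $r=r_T\to0$, then $\{\ell_{Z^\circ}(r)-\ell(r)\}/\sqrt{D(r)}$ converges in law to $\mathcal N\big(0,\frac1{2+2\gamma}\big)$.*

*(c) If $r=r_T\to0$, then $\sup_{r'\ge r}\{\ell(r')-\ell_{Z^\circ}(r')\}_+=\mathcal O_{\mathbb P}(r^{-\gamma/2})$.*

We often condition on $(U,Z^\circ)=(u,z)$, with $z$ as in Lemma 3.2(a). The densities $f_{t,T}$ are uniformly integrable. Hence, if a conditional probability tends to zero for almost every $(u,z)$, so does the unconditional one.

Write $\sigma_a=\sigma(a/T)$ and

$$\nu(r)=\sum_{|a-t|\le n}\mu\big(B(\sigma_tz/\sigma_a,\ r/\sigma_a)\big).$$

Lemma 3.2(a) gives, as $T\to\infty$ and $r\to0$,

$$\log\frac n{\nu(r)}\sim c_\mu\Big(\frac{\sigma(u)}r\Big)^\gamma,\qquad \frac{r\nu'(r)}{\nu(r)}\sim\gamma c_\mu\Big(\frac{\sigma(u)}r\Big)^\gamma. \tag{3.1}$$

Let $d_m$ solve $\nu(d_m)=m$. For fixed $m>0$, $d_m\sim\sigma(u)(c_\mu/\log n)^{1/\gamma}$.

**Lemma 3.3.** *The following hold conditionally on $(u,z)$. In (a) and (b) the constants are uniform for $z$ in bounded sets.*

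*(a) With probability at least $1-C\nu(r)$, all weights satisfy $\omega_a\le CK(r/h)$. With probability at least $1-C/\nu(r)$, at least $c\nu(r)$ weights satisfy $\omega_a\ge cK(r/h)$.*

*(b) $\mathbb EW\lesssim\log n\cdot\sup_r\nu(r)K(r/h)+1/n$.*

*(c) Along any subsequence on which $\liminf\psi(d_1/h)/(\gamma\log n)>1$, we have $1/w^*=\mathcal O_{\mathbb P}(1)$.*

**Proof of Theorem 3.1.** *Sufficiency.* Let $\kappa_T=\inf\{\kappa(v):v<v_K,\ \psi(v)\ge\sqrt L\}$, so that $\kappa_T\to\infty$. Choose $M\to\infty$ with $M=o(\kappa_T)$ and $M=o(\sqrt L)$, and put $\Gamma=M\sqrt L$.

The function $h\mapsto\min_r\{\ell(r)+g(r/h)\}$ is finite, continuous and nonincreasing, and it tends to infinity as $h\to0$. So we can choose $h\to0$ with

$$\min_r\{\ell(r)+g(r/h)\}=L+\Gamma. \tag{3.2}$$

Let $r_*$ be a minimizer and $v_*=r_*/h$. Then $g(v_*)\le\psi(v_*)=D(r_*)$, so $\ell(r_*)\le L+\Gamma\le\ell(r_*)+D(r_*)$. By (2.2), $r_*\asymp L^{-1/\gamma}$ and $\psi(v_*)\asymp L$. Hence $1\lesssim v_*\lesssim L$, and

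$$h\lesssim r_*,\qquad g(v_*)/\Gamma\to\infty,\qquad \log\nu(r)=L-\ell_{Z^\circ}(r)+\mathcal O(\log L).$$

*Step 1: the total weight.* By Lemma 3.2(b) and (3.2), $\log\nu(r_*)=g(v_*)-\Gamma+o_{\mathbb P}(\Gamma)$, which tends to infinity. Lemma 3.3(a) then gives $W\ge e^{-3\Gamma/2}$ w.h.p.

For an upper bound, let $\ell(r_0)=2L$. Lemma 3.2(c) and (3.2) give

$$\sup_{r\ge r_0}\log\{\nu(r)K(r/h)\}\le-\Gamma+o_{\mathbb P}(\Gamma).$$

For $r\le r_0$ we have $\log\nu(r)\le\log\nu(r_0)=-L+o_{\mathbb P}(L)$. By Lemma 3.3(b), $W=o_{\mathbb P}(1)$. Hence $\mathrm{Tr}_T\to0$.

*Step 2: the largest weight.* Define $r_1<r_2$ by $\ell(r_1)=L+\Gamma$ and $\ell(r_2)=L-3\Gamma$. Then $\log(r_2/r_1)\lesssim\Gamma/L$ by (2.2), and $g(r_2/h)\ge4\Gamma$ by (3.2).

Suppose that $g(r_1/h)<3\Gamma$. The mean value theorem in the variable $\log v$ gives a point with $3\Gamma\le g(v)\le4\Gamma$ and $\psi(v)\gtrsim L$. There $\kappa(v)\lesssim M$, which contradicts $M=o(\kappa_T)$ for large $T$.

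Thus $g(r_1/h)\ge3\Gamma$. Since $\nu(r_1)=o_{\mathbb P}(1)$, Lemma 3.3(a) gives $\max_a\omega_a\le Ce^{-3\Gamma}$ w.h.p. Therefore $w^*\le e^{-\Gamma}$ w.h.p.

*Step 3: the bias.* By convexity, $g(Cv_*)\ge(C-1)\psi(v_*)\ge3L$ for a large constant $C$. Curves farther than $Cr_*$ from $X^\circ$ thus contribute $\mathcal O(T^{-2})$ to $W$. By Step 1, $b=\mathcal O_{\mathbb P}(r_*)$. Lemma 3.1(b) gives the stated rate.

*Necessity.* Suppose that $\kappa(v_k)\le C_0$ for some $v_k\uparrow v_K$, and that $h$ is benign. Lemmas 3.1 and 3.3(c) imply

$$\mathbb P(W\ge\log n)\to0,\qquad \mathbb P\big(\psi(d_1/h)\ge\tfrac32\gamma\log n\big)\to0. \tag{3.3}$$

If $h\le T^{-\epsilon}$ along a subsequence, then $\psi(d_1/h)\gtrsim T^{\epsilon/2}$ there, contrary to (3.3). So $\log n\sim L$.

Choose sample sizes $T_k$ with $\psi(v_k)\sim2\gamma\log T_k$. Work along them, and put $r=hv_k$.

- If $\nu(r)\le1$, then $d_1\ge r$, so $\psi(d_1/h)\ge\psi(v_k)$.
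- If $\log\nu(r)\ge(C_0+1)\sqrt{\psi(v_k)}$, then Lemma 3.3(a) gives $W\ge ce^{\sqrt{\psi(v_k)}}>\log n$ w.h.p.

By (3.3), both events have probability tending to zero. So $\ell_{Z^\circ}(r)$ lies w.h.p. within $C\sqrt L$ of $\log n$, for a fixed constant $C$. By Lemma 3.2(a), this forces $D(r)\asymp L$. It then contradicts Lemma 3.2(b), because a nondegenerate normal law does not concentrate on an interval of bounded length. ∎

### 3.3. The exact trade-off

**Theorem 3.2.** *Let $\sigma\equiv1$, and suppose that $\kappa(v)\to\kappa\in[0,\infty)$ as $v\uparrow v_K$. Put $\varsigma=\sqrt{2+2\gamma}$. If*

$$\frac{\log n-\ell(h)}{\sqrt{D(h)}}\to y\in[-\infty,\infty],$$

*then $\mathbb P(W>0)\to\Phi(\varsigma y)$, and*

$$\mathrm{Tr}_T\to\Phi\big(\varsigma(y-2\kappa)\big),\qquad \lim_{\delta\downarrow0}\limsup_{T\to\infty}\Big|\mathbb P(|\Delta_T|\le\delta)-\Phi\big(\varsigma(y-\kappa)\big)\Big|=0 .$$

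Every bandwidth sequence has such a limit $y$ along a subsequence. By continuity in $h$, every $y$ occurs. Writing $\mathrm{Tr}$ and $\mathrm{Acc}$ for the two displayed limits, we obtain

$$\mathrm{Acc}=\Phi\big(\Phi^{-1}(\mathrm{Tr})+\kappa\sqrt{2+2\gamma}\big).$$

For the triangle kernel, $\mathrm{Acc}=\mathrm{Tr}$. For the bump function on Brownian curves, the shift is $\sqrt3$.

**Proof.** The function $-(1/g)'(v)=1/(v\kappa(v)^2)$ is integrable near $v_K$, so $v_K=1$. Integrating it gives $(1-v)g(v)\to\kappa^2$. If $\kappa>0$, it follows that $\psi(v)\sim\kappa^2/(1-v)^2$.

Let $D=D(h)$ and $V_T=\log\nu(h)/\sqrt D$. By Lemma 3.2(b), $V_T$ converges in law to $\mathcal N(y,\varsigma^{-2})$, read as a point mass if $y=\pm\infty$.

Fix $(u,z)$ and a subsequence on which $V_T\to V\in[-\infty,\infty]\setminus\{0,\kappa,2\kappa\}$. Put $r(s)=h(1-s/\sqrt D)$. By (3.1), locally uniformly in $s>0$,

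$$\frac{\log\nu(r(s))}{\sqrt D}\to V-s,\qquad \frac{g(r(s)/h)}{\sqrt D}\to\frac{\kappa^2}s .$$

If $V$ is finite, then $D\sim\gamma\log n$. By Lemma 3.3(a), $W>0$ w.h.p. whenever $V>0$. There are four cases.

*Case $V<0$.* Here $\nu(h)\to0$, so $W=0$ w.h.p.

*Case $V>2\kappa$.* Some $s>0$ has $V-s-\kappa^2/s>0$. Lemma 3.3(a) gives $W\to\infty$, and hence $w^*\to0$, in probability.

*Case $\kappa<V<2\kappa$.* We have $\sup_s(V-s-\kappa^2/s)=V-2\kappa<0$. Monotonicity of $\nu$ and $g$ handles small and large $s$, so $\sup_r\nu(r)K(r/h)\le e^{-c\sqrt D}$. By Lemma 3.3(b), $W=o_{\mathbb P}(1)$.

Next, Lemma 3.3(a) at $s=V+\epsilon$ and at $s=\kappa$ gives, w.h.p.,

$$\frac{\log w^*}{\sqrt D}\le-\frac{\kappa^2}{V+\epsilon}-(V-2\kappa)+o(1).$$

As $\epsilon\to0$ the bound tends to $-(V-\kappa)^2/V<0$. So $w^*=o_{\mathbb P}(1)$.

*Case $0<V<\kappa$.* As in the previous case, $W=o_{\mathbb P}(1)$. Fix $m>1$. All radii $r\in[d_{1/m},d_m]$ have the form $r(V+o(1))$, so $\psi(r/h)\sim D\kappa^2/V^2$ on this interval. Lemma 3.3(c) gives $1/w^*=\mathcal O_{\mathbb P}(1)$.

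By (3.1), $\log(d_m/d_{1/m})\sim2D^{-1}\log m$. Hence $K(d_m/h)/K(d_{1/m}/h)\to m^{-2\kappa^2/V^2}$. By Lemma 3.3(a), with probability at least $1-C/m$, at least $cm$ of the $w_a$ exceed $c_mw^*$, where $c_m>0$ does not depend on $T$.

We now use the Kolmogorov–Rogozin inequality [20]. If $k$ coefficients of a weighted sum of independent Bernoulli($\alpha$) variables are at least $w$, then the sum falls in a given interval of length $w/2$ with probability at most $C_\alpha/\sqrt k$. Apply this given the curves, and let $T\to\infty$ and then $m\to\infty$. For every $\delta_T\to0$ we get

$$\mathbb P\Big(\Big|\sum_aw_a\mathbb 1_{\varepsilon_a\le q^\varepsilon}-\alpha\Big|\le\delta_T\Big)\to0 .$$

Finally, integrate over $(u,z)$. The limit law of $V_T$ does not charge $\{0,\kappa,2\kappa\}$. So $W\to0$ on $\{V_T<2\kappa\}$ and $W\to\infty$ on its complement, in probability. Lemma 3.1(a) gives the limit of $\mathrm{Tr}_T$.

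By Lemma 3.1(b), $\Delta_T=o_{\mathbb P}(1)$ on $\{V_T>\kappa\}$. By Lemma 3.1(c), $\mathbb P(|\Delta_T|\le\delta_T,\ V_T\le\kappa)\to0$ for every $\delta_T\to0$. This proves the last limit. ∎

### 3.4. Bandwidth selection for the Gaussian kernel

We now allow the scale to vary. Put

$$h_0=(2/\gamma)^{1/2}c_\mu^{1/\gamma}L^{-1/2-1/\gamma},\qquad R=(1+\gamma/2)^{1/2+1/\gamma}.$$

For Brownian curves, $h_0=\sqrt{9/32}\,/\log T$ and $R=2$.

**Theorem 3.3.** *Let $K(v)=e^{-v^2}$ and $h/h_0\to\eta\in[0,\infty]$.*

*(a) The relation $\Delta_T=o_{\mathbb P}(1)$ holds if $\eta>\max\sigma$ and fails if $\eta<\max\sigma$.*

*(b) $\liminf\mathrm{Tr}_T$ is at least the Lebesgue measure of $\{u:R\sigma(u)<\eta\}$. If $\{u:R\sigma(u)=\eta\}$ is a null set, then $\mathrm{Tr}_T$ converges to this measure.*

*Consequently, a benign bandwidth exists if $\max\sigma/\min\sigma<R$, and none exists if $\max\sigma/\min\sigma>R$. For a kernel with $v_K=1$, none exists unless $\sigma$ is constant.*

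**Proof.** Fix $(u,z)$. Since $\log n\le L$,

$$\frac{\psi(d_1/h)}{\gamma\log n}=\frac{2d_1^2}{\gamma h^2\log n}\ge(1+o(1))\frac{\sigma(u)^2h_0^2}{h^2}.$$

So $1/w^*=\mathcal O_{\mathbb P}(1)$ if $\eta<\sigma(u)$, by Lemma 3.3(c).

Let $0<\eta<\infty$ and $\tau=\sigma(u)^2/\eta^2$. For $r=x\sigma(u)(c_\mu/L)^{1/\gamma}$, (3.1) gives, locally uniformly in $x>0$,

$$\frac{\log\nu(r)}L\to1-x^{-\gamma},\qquad \frac{\log\{\nu(r)K(r/h)\}}L\to\Theta(x):=1-x^{-\gamma}-\frac{\gamma\tau x^2}2 .$$

The unique maximizer of $\Theta$ is $x_*=\tau^{-1/(\gamma+2)}$. The maximum equals $1-(1+\gamma/2)\tau^{\gamma/(\gamma+2)}$, which has the sign of $\eta-R\sigma(u)$.

If the maximum is negative, then $W\to0$ in probability by Lemma 3.3(b), with small and large $x$ handled by monotonicity. If it is positive, then $W\to\infty$ by Lemma 3.3(a).

If $\eta>\sigma(u)$, then $x_*>1$ and $\Theta(x_*)>\Theta(1)=-\gamma\tau/2$. Lemma 3.3(a) at $x_*$ and at $x=1-\epsilon$, with $\epsilon$ small, gives $w^*=o_{\mathbb P}(1)$.

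If $\eta=\infty$, the choice $x=2$ gives $W\to\infty$ and $w^*\to0$. If $\eta=0$, then $W\to0$, because the first term in Lemma 3.3(b) increases with $h$. Lemma 3.1 now gives (a) and (b). The threshold follows by passing to subsequences on which $h/h_0$ converges.

Finally, let $v_K=1$. Pass to a subsequence on which $h(L/c_\mu)^{1/\gamma}\to\eta'\in[0,\infty]$. If $\sigma(u)>\eta'$, then $\nu(h)\to0$ and $W=0$ w.h.p. If $\sigma(u)<\eta'$, then $\nu((1-\epsilon)h)\to\infty$ for small $\epsilon$, so $W\to\infty$. When $\sigma$ is not constant, one of these holds on an interval of values of $u$. ∎

The next result shows that the best bandwidths can lie in the benign range.

**Theorem 3.4.** *Let $K(v)=e^{-v^2}$ and $\sigma\equiv1$, and let every $X_t$ have law $\mu$. Suppose also that:*

- *$m^\star(u,x)$ depends on $x$ only through $x_j=\langle x,e_j\rangle$, $j\le J$;*
- *$m^\star$ and $F_\varepsilon$ have bounded derivatives up to order three;*
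- *$K_1$ is even and Riemann integrable, and $H$ is symmetric with a finite third absolute moment.*

*Let $s_1$ and $s_H$ be the variances of $K_1/\int K_1$ and of $H$. Put*

$$\mathcal A=\frac{s_1}2\partial_u^2+\frac{s_H}2\partial_y^2+\sum_{j\le J}\Big(\frac14\partial_{x_j}^2-\frac{x_j}{2\lambda_j}\partial_{x_j}\Big),\qquad \mathcal B(u,x)=-\frac{(\mathcal AF^\star)(m^\star(u,x)+q^\varepsilon\,|\,u,x)}{f_\varepsilon(q^\varepsilon)}.$$

*If $\liminf h/h_0>1$, then $\Delta_T=h^2\{\mathcal B(U,X^\circ)+o_{\mathbb P}(1)\}$.*

By Theorem 3.3, a bandwidth with $\liminf\mathrm{Tr}_T>0$ has $\liminf h/h_0\ge R$. Its leading error is therefore at least $R^2/\eta^2$ times that of the benign bandwidth $\eta h_0$, for any $\eta\in(1,R)$. Unless $\mathcal B$ vanishes almost everywhere, a nearly optimal bandwidth must overfit. For Brownian curves, $R^2=4$.

**Proof.** Fix $(u,z)$. Put $\theta=2/h^2$, $\zeta=\gamma/(\gamma+2)$ and

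$$G_z(\theta)=-\log\int e^{-\theta\|x-z\|^2/2}\mu(dx).$$

Appendix A.2 shows that $G_z(\theta)\sim G(\theta)\sim C\theta^\zeta$ and $G(2/h_0^2)\sim L/(1-\zeta)$. Hence $(1-\zeta)G_z(\theta)\le(1-\epsilon)L$ for some $\epsilon>0$ and all large $T$. Also $\log n\sim L$.

We use a moment of order $p\in(1,2)$, as in [11]. Let $\chi_a$ be either $\omega_a$ or $\omega_aH((y-Y_a)/h)$, and let $\Lambda^p=\sum_a\mathbb E\omega_a^p$. Split each $\chi_a$ according to whether it exceeds $\Lambda$. By (2.3), the sum of the small parts has variance $\mathcal O(\Lambda^2)$. The sum of the large parts has mean at most $\Lambda$. So $\mathbb E|\sum_a(\chi_a-\mathbb E\chi_a)|\lesssim\Lambda$.

We have $\Lambda^p\asymp ne^{-G_z(p\theta)}$ and $\mathbb EW\asymp ne^{-G_z(\theta)}$. Since $1-p^{\zeta-1}\le(1-\zeta)(p-1)$,

$$\log\frac{\Lambda}{\mathbb EW}\le(p-1)\Big(1-\epsilon-\frac1p+o(1)\Big)L .$$

For $p$ close to $1$, this is at most $-cL$. Therefore, for any deterministic $y=y_T$,

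$$\hat F_t(y|z)=\mathbb E\,F^\star(y-hV'\,|\,t/T+hU',X')+\mathcal O_{\mathbb P}(T^{-c}).$$

Here $V'$, $U'$ and $X'$ are independent. The variable $V'$ has law $H$, and $U'=(a-t)/n$ with probability proportional to $K_1((t-a)/n)$. The law of $X'$ is proportional to $e^{-\theta\|x-z\|^2/2}\mu(dx)$.

The coordinates of $X'-z$ are independent and normal. For fixed $j$, the mean is $-z_j/(1+\theta\lambda_j)=-h^2z_j/(2\lambda_j)+o(h^2)$, and the variance is $\lambda_j/(1+\theta\lambda_j)\sim h^2/2$. Since $T^{-c}=o(h^2)$, Taylor's formula gives

$$\hat F_t(y|z)=(F^\star+h^2\mathcal AF^\star)(y|t/T,z)+o_{\mathbb P}(h^2).$$

At $y=q_t(z)+h^2(\mathcal B(u,z)\pm\delta)$, this equals $\alpha\pm\delta h^2f_\varepsilon(q^\varepsilon)+o_{\mathbb P}(h^2)$. So $\hat q_t(z)$ lies between these two values of $y$ w.h.p., for every $\delta>0$. ∎

## 4. Application to a time-varying autoregression

Consider the model

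$$X_t=B_{t/T}X_{t-1}+E_t,\qquad X_0=0,$$

where the innovations $E_t$ are i.i.d. with law $\mu$. Suppose that each deterministic operator $B_u$ acts on the span of $e_1,\dots,e_J$ and vanishes on its orthogonal complement, and that $\sup_u\|B_u\|<1$.

The first $J$ coordinates form a Gaussian vector autoregression. Its covariance matrices lie between two fixed positive definite matrices, and its coefficients $\beta(k)$ and $\varrho(k)$ decay geometrically. The other coordinates are independent of these and i.i.d. over time. So Assumptions 3.1 and 3.5 hold with $\sigma\equiv1$.

The design of [3] has this form, given its operators, if its innovations are not truncated. Their variances are $(\pi(j-1.5))^{-2}$, so $\gamma=2$. The regression function there is bounded and Lipschitz. With the tricube time kernel, our results give two contrasting conclusions.

- With the triangle kernel for the curves, $\mathrm{Tr}_T\to0$ forces $\mathbb P(W=0)\to1$. A vanishing in-sample MAE then means that the estimator is undefined at nearly every new curve.
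- With the Gaussian kernel and $h=\eta\sqrt{9/32}\,/\log T$, $1<\eta<2$, the in-sample MAE vanishes and the estimator is consistent.

The experiment in [3] keeps seven coordinates and uses a cross-validated bandwidth. These conclusions concern the underlying functional model, not that particular computation.

## 5. Application to uniform convergence

The theory in [3] assumes compactly supported curves whose ball probabilities factor, up to constants, into a function of the centre and a function of the radius. This removes the fluctuations of Lemma 3.2(b), and then even the triangle kernel can overfit benignly.

**Proposition 5.1.** *Let the curves be i.i.d. in a compact set $S$, with $\mathbb P(X_1\in B(x,r))\asymp\phi(r)$ uniformly in $x\in S$ and $r>0$. Here $\phi$ is positive and nondecreasing, with $\phi(0+)=0$. Let $K(v)=(1-v)_+$, and let Assumptions 3.2 and 3.3 hold.*

*(a) A benign bandwidth exists along some subsequence of sample sizes if and only if $\limsup_{r\to0}\phi(2r)/\phi(r)=\infty$.*

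*(b) If $r^k\log(1/\phi(r))$ is unbounded near zero for every $k$, there is such a bandwidth that also satisfies $Th\phi(h)/\log T\to\infty$.*

**Proof.** The proof of Lemma 3.1 applies, because $v_K=1$ and the curves are independent with no atoms.

Suppose first that $\phi(2r)\lesssim\phi(r)$ near zero. Along a subsequence with $n\phi(h)\to\infty$, the curves within distance $h/2$ give $W\to\infty$. Along one with $n\phi(h)$ bounded, the number of nonzero weights is $\mathcal O_{\mathbb P}(1)$, and so is $1/w^*$. Neither case is benign.

For the converse, put $\phi_1(r)=\int_0^r\phi$, $\phi_2(r)=\int_0^r\phi_1$ and $I(r)=r\phi_1(r)/\phi_2(r)$. Given $t$ and $X^\circ$, integration by parts yields

$$\mathbb EW\asymp T\phi_1(h),\qquad \frac{\sum_a\mathbb E\omega_a^2}{(\mathbb EW)^2}\asymp\frac1{T\phi_1(h)I(h)}. \tag{5.1}$$

If $I$ were bounded near zero, then $\phi_2(2r)\lesssim\phi_2(r)$. Since $\phi_2(r)\le r^2\phi(r)/2\le\phi_2(2r)$, the same would hold for $\phi$. So there are $h_k\to0$ with $I(h_k)\to\infty$.

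Choose $\epsilon_k\to0$ with $\epsilon_kI(h_k)\to\infty$, and let $T_k=\lceil\epsilon_k/\phi_1(h_k)\rceil$. Both quantities in (5.1) tend to zero. Hence $W\to0$, $W/\mathbb EW\to1$ and $w^*\to0$ in probability. Also, $\phi_1^2\le2\phi\phi_2$ gives

$$T_kh_k\phi(h_k)\ge\epsilon_kI(h_k)/2, \tag{5.2}$$

so $T_kh_k\to\infty$. This proves (a).

For (b), suppose that $I\le k\log(1/\phi_2)$ near zero. Then $r^k\log(1/\phi_2(r))$ is nondecreasing there, hence bounded. As $\phi\ge\phi_2$ near zero, this contradicts the hypothesis. So we may choose $h_k$ and $\epsilon_k$ with $\epsilon_kI(h_k)/\log(1/\phi_2(h_k))\to\infty$. Since $T_k\le1/\phi_2(h_k)$ for large $k$, (5.2) proves (b). ∎

**Example 5.1.** Let the angles $\vartheta_j$ be independent and uniform on $[0,2\pi]$, and put

$$X=\sum_{j\ge2}a_j(\cos\vartheta_j\,e_{2j}+\sin\vartheta_j\,e_{2j+1}),\qquad a_j^2=\frac1{j\log^2j}.$$

The support $S$ is compact. For every $x\in S$, $\|X-x\|^2$ has the absolutely continuous law of $2\sum_ja_j^2(1-\cos\vartheta_j)$. So the ball probability $\phi(r)$ does not depend on $x\in S$. Hoeffding's inequality for the terms $j\ge J$ gives $\phi((\log J)^{-1/2})\le e^{-cJ}$, and Proposition 5.1(b) applies.

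Take i.i.d. copies of $X$, $m^\star=0$ and standard normal errors. Use tricube kernels for time and response, and the triangle kernel for the curves. At sample sizes outside the subsequence, use any bandwidth allowed in [3]. Then Assumptions 3.1–3.6 of [3] hold. Its small ball condition is read for $x\in S$, as it must be for compactly supported curves.

Along the subsequence, $\hat q_t(X_t)=\varepsilon_t+o_{\mathbb P}(1)$, while $q_t(X_t)=q^\varepsilon$. So the supremum of $|\hat q_t(x)-q_t(x)|$ over $x\in S$ and interior times does not tend to zero in probability. **Theorem 3.1 of [3] therefore fails as stated.**

The proof of Lemma 3.3 in [3] replaces the expected kernel weight by the ball probability. For the triangle kernel, these have the same order only if $\int_0^r\phi\gtrsim r\phi(r)$. This condition is imposed for such kernels in [1, Chapter 4].

## 6. Conclusion

For Gaussian-type curves with polynomial spectrum and constant scale, a bounded log-concave kernel can fit the noise and remain consistent exactly when $g(v)^2/(vg'(v))$ diverges at the end of its support. When this ratio has a finite limit, in-sample error and consistency are linked by an explicit normal trade-off. The Gaussian kernel tolerates a limited variation of scale over time, and in the smooth models of Theorem 3.4 its best bandwidths overfit.

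All results concern deterministic bandwidths. Cross-validated bandwidths and the boundary case $\max\sigma/\min\sigma=R$ are not treated.

## A. Proofs of the lemmas

Lemma 3.2 is proved directly. Lemma 3.3 uses only Lemma 3.2, and Lemma 3.1 uses only Lemma 3.3(a).

### A.1. Proof of Lemma 3.1

*Part (b).* Fix $\delta>0$. By log-concavity, the curves farther than $2\delta$ from any centre have total unnormalized weight at most

$$CnK(2\delta/h)\le CnK(\delta/h)^2. \tag{A.1}$$

If $v_K=1$, this is zero for large $T$. Otherwise $\nu(\delta)\asymp n$, and Lemma 3.3(a) gives $nK(\delta/h)=\mathcal O_{\mathbb P}(W)$. In both cases $b\le2\delta+o_{\mathbb P}(1)$, so $b=o_{\mathbb P}(1)$.

Condition on $t$ and on all curves. Then $\hat F_t(y|X^\circ)$ has variance at most $w^*$. By Assumptions 3.2 and 3.3, its mean is within $C(h+b)$ of $F^\star(y|t/T,X^\circ)$. Apply Chebyshev's inequality at $y=q_t(X^\circ)\pm M(h+b+\sqrt{w^*})$ with $M$ large. Since $f_\varepsilon(q^\varepsilon)>0$, part (b) follows.

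*Part (c).* Put $\Sigma=\sum_aw_a\mathbb 1_{\varepsilon_a\le q^\varepsilon}$. Under the same conditioning, boundedness of $f_\varepsilon$ gives

$$\mathbb E\big|\hat F_t(q_t(X^\circ)\pm\delta_T\,|\,X^\circ)-\Sigma\big|\le C(\delta_T+h+b).$$

If $|\Delta_T|\le\delta_T$, then $\alpha$ lies between these two values of $\hat F_t$. This proves the first claim.

If $\Delta_T=o_{\mathbb P}(1)$, it follows that $W>0$ w.h.p. and $\Sigma\to\alpha$ in probability. On $\{W>0\}$, the conditional mean of the bounded variable $(\Sigma-\alpha)^2$ is $\alpha(1-\alpha)\sum_aw_a^2$. So $w^*=o_{\mathbb P}(1)$. The converse follows from (b).

*Part (a).* Let

$$W'=\sum_{a\ne t}K_1\Big(\frac{t-a}n\Big)K\Big(\frac{\|X_t-X_a\|}h\Big).$$

In sample, $Y_t$ receives the normalized weight $1/(1+W')$.

Fix $k$. Given $t$, the laws of $(X_t,(X_a)_{|a-t|>k})$ and $(X^\circ,(X_a)_{|a-t|>k})$ differ by at most $3\beta(k)$ in total variation. Indeed, making past, present and future independent costs $2\beta(k)$, and restoring the joint law of past and future costs $\beta(k)$.

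The terms with $|a-t|\le k$ tend to zero in probability, in $W'$ by Assumption 3.5 and in $W$ by Assumption 3.1. So the Prokhorov distance between the laws of $W$ and $W'$ is less than some $\pi_T\to0$. Put

$$\mathcal E_0=\{W'\le1/M_T+\pi_T\},\qquad \mathcal E_\infty=\{W'\ge M_T-\pi_T\}.$$

Then $\mathbb P(\mathcal E_0)\ge\mathbb P(W\le1/M_T)-\pi_T$ and $\mathbb P(\mathcal E_\infty)\ge\mathbb P(W\ge M_T)-\pi_T$. Also $nK(\delta/h)=\mathcal O_{\mathbb P}(1+W')$ for each $\delta>0$.

On $\mathcal E_0$, $\hat F_t(y|X_t)=H((y-Y_t)/h)+o(1)$ uniformly in $y$. So $Y_t-\hat q_t(X_t)=\mathcal O(h)$ there.

On $\mathcal E_\infty$, all normalized in-sample weights tend to zero. By (A.1), the proof of (b) applies at the centre $X_t$. So $Y_t-\hat q_t(X_t)=\varepsilon_t-q^\varepsilon+o_{\mathbb P}(1)$ there. The event $\mathcal E_\infty$ is independent of $\varepsilon_t$.

Finally, Markov's inequality gives

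$$|\hat q_t(X_t)|\le\frac1{\min(\alpha,1-\alpha)}\int|y|\,\hat F_t(dy|X_t).$$

The integral is at most a constant plus a convex combination of the $|\varepsilon_a|$, with weights independent of the errors. The residuals are therefore uniformly integrable, and taking expectations proves (a). ∎

### A.2. Proof of Lemma 3.2

*Deterministic asymptotics.* Let $\zeta=\gamma/(\gamma+2)$. Comparing sums with integrals gives, for some $A>0$, as $\theta\to\infty$,

$$\sum_jp_j\sim A\theta^\zeta,\qquad \sum_jp_j^2\sim(1-\zeta)A\theta^\zeta,\qquad \sum_j\log(1+\theta\lambda_j)\sim\frac A\zeta\theta^\zeta .$$

The function $G$ is strictly concave. The maximizer $\theta_r$ in the definition of $\ell(r)$ is nonincreasing in $r$, and for small $r$ it solves $2G'(\theta)=r^2$. At $\theta=\theta_r$,

$$D(r)=\theta r^2=\sum_j(2p_j-p_j^2)\sim(1+\zeta)A\theta^\zeta,\qquad \ell(r)=G(\theta)-\frac{D(r)}2\sim\frac{D(r)}\gamma. \tag{A.2}$$

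This proves (2.2). If $\ell(r)=L$, then $\theta_r=D(r)/r^2\sim2/h_0^2$. Hence $G(2/h_0^2)\sim(1+\gamma/2)L=L/(1-\zeta)$.

*Part (a).* Write $z=\sum_j\sqrt{\lambda_j}\,\xi_je_j$, so that the $\xi_j$ are independent standard normal under $\mu$. A Gaussian integral gives

$$G_{sz}(\theta):=-\log\int e^{-\theta\|x-sz\|^2/2}\mu(dx)=\frac12\sum_j\log(1+\theta\lambda_j)+\frac{s^2}2\sum_jp_j\xi_j^2 .$$

The sum $\sum_jp_j\xi_j^2$ increases with $\theta$ and has variance $\mathcal O(\theta^\zeta)$. Chebyshev's inequality and the Borel–Cantelli lemma along geometric sequences show that it is almost surely $\sim A\theta^\zeta$.

We use de Bruijn's Tauberian theorem [21, Theorem 4.12.9]. If $\Xi\ge0$ and $-\log\mathbb Ee^{-\theta\Xi}\sim a\theta^\zeta$ as $\theta\to\infty$, then $-\log\mathbb P(\Xi\le x)\sim\sup_{\theta\ge0}(a\theta^\zeta-\theta x)$ as $x\to0$. So, almost surely, $r^\gamma\ell_{sz}(r)\to c(s)$ for every $s>0$, where $c(\cdot)$ is continuous and $c(1)=c_\mu$.

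By Anderson's inequality [22], $\ell_{sz}(r)$ is nondecreasing in $s$. This gives the joint limit as $(r,s)\to(0,1)$.

Gaussian measures are log-concave [22], so $\ell_{sz}$ is convex. Its derivative at $r$ lies between the difference quotients over $[(1-\epsilon)r,r]$ and $[r,(1+\epsilon)r]$. Letting $(r,s)\to(0,1)$ and then $\epsilon\to0$ gives the second equivalence.

*Part (b).* First let the centre $z$ have law $\mu$. Put

$$\widetilde G(\theta)=G_z(\theta)-G(\theta)=\frac12\sum_jp_j(\xi_j^2-1).$$

Take $\theta=\theta_r$ and $D=D(r)$. Let $\Xi=\theta\|x-z\|^2$, and let $Q$ be the probability measure proportional to $e^{-\Xi/2}\mu(dx)$. Then

$$\ell_z(r)=\ell(r)+\widetilde G(\theta_r)-\log\mathbb E_Q\big[e^{(\Xi-D)/2}\mathbb 1_{\Xi\le D}\big], \tag{A.3}$$

and the last term, with its sign, is nonnegative.

Under $Q$, $\Xi$ has the law of $\sum_jp_j(N_j-\sqrt{1-p_j}\,\xi_j)^2$, with independent standard normal $N_j$. By (A.2), its mean is

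$$D+\sum_jp_j(1-p_j)(\xi_j^2-1)=D+\mathcal O_{\mathbb P}(\sqrt D).$$

Its variance is at least $2\sum_jp_j^2\gtrsim D$ and is $\mathcal O_{\mathbb P}(D)$. The third absolute central moments of the summands have sum $\mathcal O_{\mathbb P}(D)$.

By the Berry–Esseen theorem, $Q(D-\epsilon\sqrt D\le\Xi\le D)$ is bounded away from zero in probability, for each $\epsilon>0$. The last term of (A.3) is thus at most $\epsilon\sqrt D/2+\mathcal O_{\mathbb P}(1)$. Hence it is $o_{\mathbb P}(\sqrt D)$.

By Lyapunov's theorem, $\widetilde G(\theta_r)/\sqrt D$ is asymptotically normal with mean zero and variance

$$\lim\frac{\sum_jp_j^2}{2D}=\frac{1-\zeta}{2(1+\zeta)}=\frac1{2+2\gamma}.$$

Deleting finitely many terms does not change this limit. So it also holds under any density that depends on finitely many coordinates. Such densities are $L^1(\mu)$-dense among all densities, so the convergence is uniform over the relatively compact family $\{f_{t,T}\}$. The $o_{\mathbb P}$ bound transfers to this family by uniform integrability.

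*Part (c).* By (A.3), $\ell(r')-\ell_z(r')\le\sup_{\theta\le\theta_r}|\widetilde G(\theta)|$ for all $r'\ge r$. Since $\widetilde G(0)=0$ and $\theta p_j'(\theta)=p_j(1-p_j)$, under $\mu$ we have

$$\mathbb E\sup_{\theta\le\theta_r}|\widetilde G(\theta)|\le\int_0^{\theta_r}\mathbb E|\widetilde G'(\theta)|\,d\theta\le\int_0^{\theta_r}\Big(\sum_jp_j^2\Big)^{1/2}\frac{d\theta}\theta\lesssim\theta_r^{\zeta/2}\asymp r^{-\gamma/2}.$$

Uniform integrability again transfers the resulting $\mathcal O_{\mathbb P}$ bound. ∎

### A.3. Proof of Lemma 3.3

*Part (a).* Let $N(r)$ count the indices with $|a-t|\le n$ and $X_a\in B(X^\circ,r)$. If $\sigma$ is constant, let $N'(r)$ count only those with $|a-t|\le n/2$. Otherwise let $N'=N$. In both cases the indices counted by $N'$ have time weights bounded below.

We have $\mathbb EN(r)\asymp\mathbb EN'(r)\asymp\nu(r)$. For $r\le1$ this follows from the density bounds in Assumption 3.1. For $r>1$ all three quantities have order $n$, by monotonicity in $r$ and because $\mu$ has full support.

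To obtain constants that are uniform for $z$ in a bounded set, replace the radius $1$ by a fixed large radius. Choose it so that all the balls involved have probability at least $\frac12$, which is possible because the laws $f_{t,T}\mu$ are tight.

By (2.3), both counts have variance $\mathcal O(\nu(r))$. Markov's inequality for $N$ and Chebyshev's inequality for $N'$ now prove (a).

*Part (b).* Put $r_s=hg^{-1}(s)$, so that $K(r_s/h)=e^{-s}$. Then

$$W\lesssim\sum_{|a-t|\le n}K\Big(\frac{\|X^\circ-X_a\|}h\Big)=\int_0^\infty e^{-s}N(r_s)\,ds .$$

Take expectations and split the integral at $s=2\log n$.

*Part (c).* The derivative $(\log\nu)'(r)$ is a weighted average of the logarithmic derivatives of the summands of $\nu$. By Lemma 3.2(a), each of these is nonincreasing in $r$ and is $\sim\gamma\log n/d_1$ at $r=d_1$, uniformly in $a$. By convexity, $\partial_rg(r/h)\ge\psi(d_1/h)/d_1$ for $d_1\le r<hv_K$. So, for some $\epsilon>0$ and all large $T$,

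$$r\mapsto\nu(r)^{1+\epsilon}K(r/h)\quad\text{is nonincreasing on }[d_1,\infty).$$

Fix $m>1$, and set $d_{m'}=\infty$ when $m'\ge\sup\nu$. Sum over the shells between $d_{2^im}$ and $d_{2^{i+1}m}$. The curves outside $B(X^\circ,d_m)$ have expected total weight at most

$$C\sum_{i\ge0}2^{i+1}m\,2^{-i(1+\epsilon)}K(d_m/h)\lesssim mK(d_m/h).$$

Therefore, with probability at least $1-C/m$, the following all hold:

- this outer weight is at most $m^2K(d_m/h)$;
- $N(d_m)\le m^2$;
- $\max_a\omega_a\ge cK(d_m/h)$, by part (a).

On this event $W\le Cm^2\max_a\omega_a$, so $w^*\ge c/m^2$. Since $m$ is arbitrary, $1/w^*=\mathcal O_{\mathbb P}(1)$. ∎
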